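\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Def}{Definition}[section]
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{theorem}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Model}[Def]{Model}
\newtheorem{Prob}[Def]{Control task}
\theoremstyle{definition}
\newtheorem{Ex}[Def]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pot}{\mathbb V}
\newcommand{\V}{\mathcal V}
\newcommand{\cB}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\Xeq}{x_{\mathrm{des}}}
\newcommand{\bpsi}{\overline\psi}
\newcommand{\ct}{\mathrm{ct}}
\newcommand{\dt}{\mathrm{dt}}

\title{Instantaneous control of fully actuated particle systems:\\ sharp convergence regions and worst-case decay rates}
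\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider set-point stabilization of fully actuated Cucker--Smale systems by instantaneous rolling horizon control (IRHC) and by the associated IDA-PBC feedback. Bounds on the alignment weight and on the Lipschitz constant of the interaction force are prescribed. For every normalized gain $\eta\in(0,1)$, every time step and every surjective control operator, we give necessary and sufficient conditions for global convergence of all systems in this class, in continuous and in discrete time. For IRHC, they lower the known continuous-time gain threshold by a factor of at least four and remove the discrete-time restriction $\eta\le 1/66$. Under these conditions the convergence is exponential. At targets where the force is differentiable, we determine the exact worst-case decay rate of the full nonlinear system. For explicitly small time steps, this rate holds as a global estimate without differentiability. We deduce that IRHC is at least as fast as IDA-PBC in the worst case and, for isotropic actuation, obtain an optimal choice of the cost weight.
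\end{abstract}

\section{Introduction}

In the model of Cucker and Smale \cite{CS}, particles align their velocities at a rate that depends on their mutual distances. Together with a binary interaction potential, this gives a port-Hamiltonian system with position-dependent dissipation \cite{JT}. We are interested in steering such a system to a prescribed configuration at rest when every particle can be actuated.

\textit{Instantaneous rolling horizon control} (IRHC) \cite{Hinze} approaches this task by taking one gradient step on a one-step prediction cost. Happ, Jacob and Totzeck \cite{HJT1} computed the resulting feedback, showed that the closed loop is port-Hamiltonian if a normalized gain $\eta$ is less than one, and gave sufficient conditions for convergence. These conditions are collected in \cite[Theorem 3.3]{HJT2}. They provide no rate, and in discrete time they require $\eta\le1/66$ and a time step below a threshold that is not specified there. In \cite{HJT2}, the same authors compared IRHC with a feedback from \textit{interconnection and damping assignment passivity-based control} (IDA-PBC) \cite{IDA}. They computed decay rates for a linear center of mass system and described how the time discretization changes them. The full nonlinear system was studied by simulation. None of its discrete-time experiments was covered by the convergence theorem, and decay estimates and a rigorous tuning strategy were left open.

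In the present work, we treat the full nonlinear system for both controllers and all $\eta\in(0,1)$. The interactions range over the class given by a Lipschitz bound on the force and an upper bound on the alignment weight. Theorem \ref{thm:region} replaces the sufficient conditions by necessary and sufficient ones. Within the resulting region, Theorem \ref{thm:rate} gives the exact worst-case decay rate at targets where the force is differentiable. Theorem \ref{thm:global} gives global estimates without differentiability, in discrete time under a bound on the product of time step and alignment weight. They include estimates that are independent of the number of particles, and they are sharp for small time steps. We then compare the two controllers and extend the rate comparison \cite[Lemma 3.7]{HJT2} to non-commuting coefficients.

The closed loops are heavy-ball systems with an operator-valued mass and an operator-valued, state-dependent friction. Much is known for constant scalar coefficients, which corresponds to isotropic actuation and a constant alignment weight. Global convergence for small steps is proved in \cite{GFJ}, whereas stability on all quadratic potentials does not imply convergence in general \cite{LRP}. Pasechnyuk-Vilensky and Tak\'a\v{c} characterized the dimension-uniform worst-case rate of the scalar-coefficient method and found a region in which quadratics are extremal \cite[Theorem 3.4]{PT1}. For the flow, the exact exponent on strongly convex functions is the minimum of the quadratic exponent and one third of the friction, see Aujol, Dossal and Rondepierre \cite{ADR} and \cite[Theorem 3.1]{PT2}. In continuous time we use the energy of \cite{ADR} and show that it tolerates variable operator friction. Our main tool is a discrete functional with the same property. It loses nothing at the boundary of the convergence region and needs no commutativity. Operator inequalities for linear three-level schemes go back to Samarskii, see \cite{SVG}, and our spectral arguments use the Rayleigh quotient technique for quadratic eigenvalue problems \cite{TM}.

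Section \ref{sec:system} introduces the model and the closed loops. Section \ref{sec:main} contains the convergence conditions, the decay rates and the comparison results. In Section \ref{sec:morse}, we apply them to the experiments of \cite{HJT2}. The Lyapunov estimates are proved in the Appendix.

\section{System class and closed loops}\label{sec:system}

Let $N\ge2$, $d\ge1$ and $E=(\R^d)^N$, with inner product $\ip vw=\frac1N\sum_j v_j\cdot w_j$. Norms, gradients and adjoints refer to this inner product. We denote by $E_c$ the space of constant vectors $(z,\dots,z)$, by $E_m=E_c^\perp$ the space of vectors with mean zero, and by $P$ the orthogonal projection onto $E_m$. For a self-adjoint operator $A$, we write $A[\xi]=\ip{\xi}{A\xi}$, and $A>0$ means that $A$ is positive definite.

\begin{Model}[Fully actuated Cucker--Smale system]\label{mod}
Let $\cB\colon E\to E$ be linear and surjective, let $\psi\in C(\R_+;\R_+)$ and let $\V\in C^1(\R^d;\R)$ be even. The equations of motion are
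\begin{equation}\label{eq:model}
\dot x=v,\qquad \dot v=-\Psi(x)v-\nabla\Pot(x)+\cB u,
\end{equation}
where
\[
(\Psi(x)v)_i=\frac1N\sum_{j=1}^N\psi(|x_i-x_j|)(v_i-v_j),\qquad
\Pot(x)=\frac1{2N^2}\sum_{j,k=1}^N\V(x_j-x_k).
\]
\end{Model}

\begin{Def}
For $L_-,L_+,\bpsi\ge0$, the class $\cC=\cC(L_-,L_+,\bpsi)$ consists of all pairs $(\V,\psi)$ as in Model \ref{mod} with $0\le\psi\le\bpsi$ and
\begin{equation}\label{eq:class}
-L_-|z-\hat z|^2\le\big(\nabla\V(z)-\nabla\V(\hat z)\big)\cdot(z-\hat z)\le L_+|z-\hat z|^2,\qquad z,\hat z\in\R^d .
\end{equation}
\end{Def}

For $L_-=L_+=L$, condition \eqref{eq:class} says that $\nabla\V$ has Lipschitz constant $L$, as assumed in \cite{HJT2}. The class contains the three pairs
\begin{equation}\label{eq:extremal}
(\V_-,\bpsi),\quad(\V_+,\bpsi),\quad(0,0),\qquad\text{where }\V_\pm(z)=\pm\tfrac12L_\pm|z|^2 .
\end{equation}

Fix a target $\Xeq\in E$, a time step $h=\Delta t>0$, a cost weight $c>0$ and a gain $\eta\in(0,1)$. Let $\cB\hat\alpha=\nabla\Pot(\Xeq)$. The feedbacks of \cite[Section 3.2]{HJT2} are
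\begin{equation}\label{eq:feedback}
u=\hat\alpha-c_1\cB^*v-c_3\cB^*(x-\Xeq)+\nu c_2\cB^*\big(\Psi(x)v+\nabla\Pot(x)-\nabla\Pot(\Xeq)\big),
\end{equation}
with $c_2=\eta/\norm{\cB\cB^*}$, $c_1=c_2/h$ and $c_3=cc_2/(1+ch^2)$. The choice $\nu=1$ is the \textit{IRHC controller}, and $\nu=0$ is the \textit{IDA-PBC controller}.

Equations \eqref{eq:model} and \eqref{eq:feedback} form the \textit{continuous-time closed loop} $\dot x=v$, $\dot v=f(x,v)$. For pairs in $\cC$, the map $f$ is continuous with linear growth, so solutions exist globally. Our statements apply to every solution, and uniqueness is not needed. The \textit{discrete-time closed loop} is the semi-explicit Euler scheme
\[
v^{l+1}=v^l+hf(x^l,v^l),\qquad x^{l+1}=x^l+hv^{l+1}.
\]
For $\nu=1$, these are the iterates of the IRHC algorithm with gradient step size $c_2/(h^3(1+ch^2))$, see \cite[Theorem 3.2]{HJT2}. We measure the error by
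\[
e=\norm{x-\Xeq}+h\norm v
\]
and write $e(t)$ and $e^l$ for its values along solutions.

\begin{Prob}[Set-point stabilization on the class $\cC$]\label{task}
Given $N$, $d$, $\cB$ and $\Xeq$, choose $\eta$, $h$ and $c$ such that the error tends to zero for every $(\V,\psi)\in\cC$ and every initial state.
\end{Prob}

Both controllers admit the same normal form. Let $\sigma$ be the smallest singular value of $\cB$ and set
\[
G=c_2\cB\cB^*,\qquad \gamma=\frac{\eta\sigma^2}{\norm{\cB\cB^*}},\qquad \theta=\frac{ch^2}{1+ch^2},\qquad M=(I-\nu G)^{-1},\qquad S=MG .
\]
The extreme eigenvalues of $G$ are $\gamma$ and $\eta$. Hence the smallest eigenvalue of $S$ is $s=\gamma/(1-\nu\gamma)$, and
\begin{equation}\label{eq:MS}
I\le M\le(1-\eta)^{-1}I,\qquad \gamma M\le S\le\eta M .
\end{equation}
Moreover, $M-S=I$ for IRHC and $M-S=I-G$ for IDA-PBC. Finally, we define
\[
D_+=S+h\bpsi P,\qquad K_\pm=\theta S\pm h^2L_\pm P .
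\]

\begin{Lemma}\label{lem:normal}
Let $(\V,\psi)\in\cC$, $y=x-\Xeq$, $w=hv$, $D(y)=S+h\Psi(\Xeq+y)$ and
\[
F(y)=\tfrac\theta2S[y]+h^2\big(\Pot(\Xeq+y)-\Pot(\Xeq)-\ip{\nabla\Pot(\Xeq)}y\big).
\]
If a prime denotes the derivative with respect to $\tau=t/h$, then the closed loops read
\begin{align}
y'&=w, & Mw'&=-D(y)w-\nabla F(y),\label{eq:ct}\\
y^{l+1}-y^l&=w^{l+1}, & M(w^{l+1}-w^l)&=-D(y^l)w^l-\nabla F(y^l).\label{eq:dt}
\end{align}
We have $F(0)=0$, $\nabla F(0)=0$ and, for all $y,\xi\in E$,
\begin{equation}\label{eq:bounds}
S\le D(y)\le D_+,\qquad K_-[\xi]\le\ip{\nabla F(y+\xi)-\nabla F(y)}{\xi}\le K_+[\xi].
\end{equation}
For the pairs \eqref{eq:extremal}, $D$ is constant and $\nabla F(y)=Ky$, where $(D,K)$ equals $(D_+,K_-)$, $(D_+,K_+)$ and $(S,\theta S)$, respectively.
\end{Lemma}

\begin{proof}
Inserting \eqref{eq:feedback} into \eqref{eq:model} gives
\[
f(x,v)=-h^{-1}Gv-\theta h^{-2}Gy-M^{-1}\big(\Psi(x)v+\nabla\Pot(x)-\nabla\Pot(\Xeq)\big),
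\]
and multiplication by $h^2M$ yields \eqref{eq:ct} and \eqref{eq:dt}. Write $x_{jk}=x_j-x_k$ and $\xi_{jk}=\xi_j-\xi_k$. The remaining claims follow from the identities
\begin{gather*}
\norm{P\xi}^2=\frac1{2N^2}\sum_{j,k}|\xi_{jk}|^2,\qquad
\Psi(x)[\xi]=\frac1{2N^2}\sum_{j,k}\psi(|x_{jk}|)|\xi_{jk}|^2,\\
\ip{\nabla\Pot(x+\xi)-\nabla\Pot(x)}\xi=\frac1{2N^2}\sum_{j,k}\big(\nabla\V(x_{jk}+\xi_{jk})-\nabla\V(x_{jk})\big)\cdot\xi_{jk}.\qedhere
\end{gather*}
\end{proof}

For self-adjoint $D$ and $K$, we introduce the operator polynomials
\[
Q_\ct(\mu;D,K)=\mu^2M-\mu D+K,\qquad Q_\dt(\mu;D,K)=(1-\mu)^2M-(1-\mu)D+\mu K .
\]
Suppose that $D(y)=D$ and $\nabla F(y)=Ky$. Then the eigenvalues of \eqref{eq:ct} are the negatives of the zeros of $\det Q_\ct$, and the eigenvalues of \eqref{eq:dt} are the zeros of $\det Q_\dt$. We denote by $a(D,K)$ the smallest real part of a zero of $\det Q_\ct$ and by $r(D,K)$ the largest modulus of a zero of $\det Q_\dt$. Zeros attaining these values are called \textit{dominant}.

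\section{Convergence regions and decay rates}\label{sec:main}

\subsection{The exact convergence region}

Our global results rest on the following lemma, which is proved in the Appendix.

\begin{Lemma}\label{lem:lyap}
Let $K_->0$ and $(\V,\psi)\in\cC$.
\begin{enumerate}[(i)]
\item Let $0<a\le\gamma/3$ and $Q_\ct(a;D_+,K_-)\ge0$. Then every solution of \eqref{eq:ct} satisfies $e(t)\le C\exp(-at/h)\,e(0)$, where $C$ depends only on $a$, $\eta$ and $h^2L_+$.
\item Let $0<r<1$ and $X=\frac r2\big((1+r^2)M-K_+\big)-(1-r)(M-D_+)$. Suppose that
\begin{equation}\label{eq:LMI}
Q_\dt(r;D_+,K_-)\ge0,\qquad X\ge M-S,\qquad X\ge D_+-M .
\end{equation}
Then every solution of \eqref{eq:dt} satisfies $e^l\le Cr^le^0$, where $C$ depends only on $r$ and $\eta$.
\end{enumerate}
\end{Lemma}

In discrete time, we work under the assumption
\begin{equation}\label{eq:H}
\theta L_+\le(2-\theta)L_- .
\end{equation}
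Since $\theta<1$, it always holds in the Lipschitz case $L_-=L_+$.

\begin{theorem}[Exact convergence region]\label{thm:region}
Consider either controller with $\eta\in(0,1)$ and $h,c>0$.
\begin{enumerate}[(i)]
\item The continuous-time closed loop solves Control task \ref{task} if and only if
\begin{equation}\label{eq:C1}
K_->0 .
\end{equation}
\item Assume \eqref{eq:H}. The discrete-time closed loop solves Control task \ref{task} if and only if
\begin{equation}\label{eq:C2}
K_->0\quad\text{and}\quad 4M-2D_+-K_+>0 .
\end{equation}
\end{enumerate}
In both cases, the convergence is globally exponential, uniformly in $(\V,\psi)\in\cC$ and $\Xeq\in E$.
\end{theorem}

\begin{proof}
If $K_->0$, then Lemma \ref{lem:lyap}(i) applies for small $a>0$. Now assume \eqref{eq:H} and \eqref{eq:C2}. Then
\[
h^2L_+P\le\frac{2-\theta}{\theta}\,h^2L_-P<(2-\theta)S,
\]
that is, $K_+<2S$. At $r=1$, the three inequalities \eqref{eq:LMI} become $K_-\ge0$, $K_+\le2S$ and $4M-2D_+-K_+\ge0$. All three hold strictly, so \eqref{eq:LMI} holds for some $r<1$. Neither $a$ nor $r$ depends on $(\V,\psi)$ or $\Xeq$. This proves sufficiency and the last assertion.

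For necessity, note that
\[
K_-=Q_\ct(0;D_+,K_-)=Q_\dt(1;D_+,K_-),\qquad 4M-2D_+-K_+=Q_\dt(-1;D_+,K_+).
\]
Both polynomials are positive definite for real $\mu$ of large modulus, and their smallest eigenvalues are continuous in $\mu$. If $K_-$ is not positive definite, then $Q_\ct(\mu;D_+,K_-)$ is therefore singular for some $\mu\le0$, and $Q_\dt(\mu;D_+,K_-)$ is singular for some $\mu\ge1$. For nonzero kernel vectors $\xi$, we obtain solutions $y(\tau)=\exp(-\mu\tau)\xi$ and $y^l=\mu^l\xi$ for the pair $(\V_-,\bpsi)$ that do not tend to zero. If the second inequality in \eqref{eq:C2} fails, the same argument gives a solution $y^l=\mu^l\xi$ with $\mu\le-1$ for the pair $(\V_+,\bpsi)$.
\end{proof}

Part (i) gives convergence even for unbounded $\psi$. Indeed, the energy $F(y)+\frac12M[w]$ is nonincreasing along \eqref{eq:ct}, and $F(y)\ge\frac12K_-[y]$. Each solution is thus bounded, and $\psi$ can be truncated without changing it. The rate may then depend on the initial state.

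\begin{Cor}[Scalar conditions for IRHC]\label{cor:scalar}
Let $L_-=L_+=L$ and $\kappa=L(h^2+1/c)$. The IRHC controller solves Control task \ref{task} in continuous time if
\begin{equation}\label{eq:S1}
\frac{\norm{\cB\cB^*}}{\sigma^2}\,\frac{\kappa}{1+\kappa}<\eta<1 .
\end{equation}
It does so in discrete time if, in addition,
\begin{equation}\label{eq:S2}
2h\bpsi<4+(2-\theta)s-h^2L ,
\end{equation}
which follows from \eqref{eq:S1} whenever $h\bpsi\le2$. If $\cB\cB^*$ has an eigenvector in $E_m$ for the eigenvalue $\sigma^2$, for instance if $\cB=I$, then these conditions are also necessary within the range $\eta\in(0,1)$.
\end{Cor}

\begin{proof}
The lower bound in \eqref{eq:S1} is equivalent to $s>\kappa$, and hence to $\theta s>h^2L$. Since $M=I+S$, we have
\[
K_-=\theta S-h^2LP,\qquad 4M-2D_+-K_+=4I+(2-\theta)S-(2h\bpsi+h^2L)P .
\]
Now use $S\ge sI$ and $P\le I$, which are both equalities on the eigenvector in question. Finally, \eqref{eq:S1} gives $(2-\theta)s>\theta s>h^2L$.
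\end{proof}

In our notation, \cite[Theorem 3.3]{HJT2} assumes that $\psi$ is bounded above and away from zero. It requires $4\kappa\norm{\cB\cB^*}/\sigma^2<\eta<1$ in continuous time. In discrete time, it requires $4L\norm{\cB\cB^*}/(c\sigma^2)<\eta\le1/66$ and a sufficiently small $h$. Corollary \ref{cor:scalar} contains both statements. It divides the continuous-time threshold by $4(1+\kappa)$ and needs no lower bound on $\psi$. For $h\bpsi\le2$, the time discretization imposes no further restriction.

\subsection{Worst-case decay rates}

\begin{Def}
Suppose that all solutions of a closed loop converge. Its \emph{decay rate} is the infimum over all solutions of $\liminf_{t\to\infty}(-\ln e(t))/t$ in continuous time, and of $\liminf_{l\to\infty}(-\ln e^l)/(lh)$ in discrete time. Here, $-\ln0=\infty$.
\end{Def}

We express the rates in terms of
\begin{align*}
a_*&=\sup\{a<\gamma/2 \mid Q_\ct(a;D_+,K_-)>0\},\\
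r_*&=\inf\{r>\sqrt{1-\gamma}\mid Q_\dt(r;D_+,K_-)>0\text{ and }Q_\dt(-r;D_+,K_+)>0\}.
\end{align*}
By continuity, \eqref{eq:C1} implies $a_*>0$, and \eqref{eq:C2} implies $r_*<1$. We call the actuation \textit{isotropic} if $\cB\cB^*$ is a multiple of $I$. In that case $\gamma=\eta$, and $a_*$ and $r_*$ are determined by scalar quadratic inequalities that do not involve $N$ or $d$.

The first lemma locates the spectrum without diagonalizing the coefficients.

\begin{Lemma}\label{lem:spec}
Let $M,D,K$ be self-adjoint operators on a finite-dimensional space with $M>0$ and $D\ge\gamma M$, where $0<\gamma<1$.
\begin{enumerate}[(i)]
\item Non-real zeros of $\det Q_\ct$ have real part at least $\gamma/2$. For $a<\gamma/2$, the operator $Q_\ct(a;D,K)$ is strictly decreasing in $a$. It is positive definite if and only if $a<a(D,K)$.
\item Non-real zeros of $\det Q_\dt$ have modulus at most $\sqrt{1-\gamma}$. For $r>\sqrt{1-\gamma}$, the two operators $Q_\dt(\pm r;D,K)/r$ are strictly increasing in $r$. They are both positive definite if and only if $r>r(D,K)$.
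\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mu$ be a non-real zero and let $\xi\neq0$ be a complex kernel vector. Then $\mu$ and $\bar\mu$ are the roots of the real quadratic polynomial $Q(\,\cdot\,)[\xi]$. In the two cases, this gives
\[
\operatorname{Re}\mu=\frac{D[\xi]}{2M[\xi]}\ge\frac\gamma2,\qquad |\mu|^2=\frac{(M-D)[\xi]}{M[\xi]}\le1-\gamma .
\]
The derivative of $Q_\ct(a)$ is $2aM-D<0$. Moreover,
\[
Q_\dt(\pm r)/r=rM+(M-D)/r\mp(2M-D-K)
\]
has the derivative $M-(M-D)/r^2>0$. All these operators are positive definite as $a\to-\infty$ and $r\to\infty$. Hence $Q_\ct(a)>0$ if and only if there is no real zero in $(-\infty,a]$. Likewise, $Q_\dt(r)>0$ and $Q_\dt(-r)>0$ if and only if there is no real zero of modulus at least $r$. Together with the bounds on non-real zeros, this proves the claims.
\end{proof}

The second lemma is the classical linearization principle. We include a proof because $\psi$ is only continuous.

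\begin{Lemma}\label{lem:lin}
Let $\nabla F$ be differentiable at $0$ with derivative $K_0$, and put $D_0=D(0)$. If all solutions of \eqref{eq:ct} converge to zero and $a(D_0,K_0)>0$, then the decay rate is $a(D_0,K_0)/h$. If all solutions of \eqref{eq:dt} converge to zero and $r(D_0,K_0)<1$, then the decay rate is $-\ln r(D_0,K_0)/h$.
\end{Lemma}

\begin{proof}
Let $\xi^l=(y,w)$ at step $l$, or at time $\tau=l$. Then $\xi^{l+1}=A\xi^l+o(\norm{\xi^l})$ as $\xi^l\to0$, uniformly over all solutions, where $A$ is the one-step map of the linearization. In continuous time, this follows from Gronwall's inequality and variation of constants. Gronwall's inequality also shows that it suffices to consider integer times.

Let $\varrho<1$ be the spectral radius of $A$. Split $\xi=\xi_1+\xi_2$ according to the eigenvalues of modulus $\varrho$ and those of smaller modulus. For small $\varepsilon>0$, the real Jordan form provides norms such that
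\[
(\varrho-\varepsilon)|\xi_1|\le|A\xi_1|\le(\varrho+\varepsilon)|\xi_1|,\qquad |A\xi_2|\le(\varrho-3\varepsilon)|\xi_2| .
\]
Put $|\xi|=\max\{|\xi_1|,|\xi_2|\}$ and choose a ball around zero in which the remainder is at most $\varepsilon|\xi^l|$. In this ball, $|\xi^{l+1}|\le(\varrho+2\varepsilon)|\xi^l|$. Thus the ball is invariant, and every solution eventually decays with this factor. If $\varrho>0$ and $|\xi_1^l|\ge|\xi_2^l|$, then also
\[
|\xi_1^{l+1}|\ge(\varrho-2\varepsilon)|\xi^l|\ge|\xi_2^{l+1}| .
\]
Solutions starting in the ball with $\xi_2^0=0$ therefore satisfy $|\xi^l|\ge(\varrho-2\varepsilon)^l|\xi^0|$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{theorem}[Exact worst-case decay rates]\label{thm:rate}
Consider either controller. Assume \eqref{eq:C1} in continuous time, and \eqref{eq:H} and \eqref{eq:C2} in discrete time. Among all $(\V,\psi)\in\cC$ for which $\nabla\Pot$ is differentiable at $\Xeq$, the smallest decay rate of the nonlinear closed loop is
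\[
\alpha^*_\ct=\frac{a_*}{h},\qquad\text{respectively}\qquad\alpha^*_\dt=-\frac{\ln r_*}{h}.
\]
It is attained by one of the three pairs \eqref{eq:extremal}.
\end{theorem}

The differentiability assumption holds for every target if $\V\in C^2$. For any other pair in $\cC$, it holds for almost every target by Rademacher's theorem.

\begin{proof}
All solutions converge by Theorem \ref{thm:region}. The operator $K_0$ is a second derivative and hence self-adjoint. By \eqref{eq:MS} and \eqref{eq:bounds}, we have $\gamma M\le D_0\le D_+$ and $K_-\le K_0\le K_+$. For $0\le a<a_*$ and $r_*<r\le1$, the monotonicity in Lemma \ref{lem:spec} gives
\[
Q_\ct(a;D_0,K_0)\ge Q_\ct(a;D_+,K_-)>0,\qquad Q_\dt(\pm r;D_0,K_0)\ge Q_\dt(\pm r;D_+,K_\mp)>0 .
\]
The same lemma now yields $a(D_0,K_0)\ge a_*>0$ and $r(D_0,K_0)\le r_*<1$. By Lemma \ref{lem:lin}, the decay rates are at least $\alpha^*_\ct$ and $\alpha^*_\dt$.

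It remains to show attainment. If $a_*<\gamma/2$, then $Q_\ct(a_*;D_+,K_-)$ is singular, so $(\V_-,\bpsi)$ attains the rate. If $r_*>\sqrt{1-\gamma}$, then one of the operators $Q_\dt(\pm r_*;D_+,K_\mp)$ is singular, so one of the pairs $(\V_\mp,\bpsi)$ attains it. In the remaining cases, take the pair $(0,0)$ and an eigenvector of $G$ for the eigenvalue $\gamma$. On this vector, the two polynomials act as positive multiples of
\[
\mu^2-\gamma\mu+\theta\gamma\qquad\text{and}\qquad\mu^2-(2-\gamma-\theta\gamma)\mu+1-\gamma .
\]
The first has a root with real part at most $\gamma/2$. The second has a root with modulus at least $\sqrt{1-\gamma}$.
\end{proof}

Theorem \ref{thm:rate} is an asymptotic statement. The next result controls the error at all times and for all targets.

\begin{theorem}[Global decay estimates]\label{thm:global}
Consider either controller and let $K_->0$. In discrete time, assume also that $L_+\le L_-$ and that $h\bpsi\le2$ for IRHC, or $h\bpsi\le2(1-\eta)$ for IDA-PBC.
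\begin{enumerate}[(i)]
\item For all $(\V,\psi)\in\cC$, all targets and all initial states,
\begin{align*}
e(t)&\le C\exp(-at/h)\,e(0), & a&=\min\{a_*,\ \gamma/3\},\\
e^l&\le Cr^le^0, & r&=\max\{r_*,\ 1-\gamma(1-\theta)/3\},
\end{align*}
where $a>0$, $r<1$ and the constants are those of Lemma \ref{lem:lyap}.
\item If $ch^2\le2\gamma/9$, then $a=a_*$ and $r=r_*$, so neither rate can be improved.
\item If $m=(\theta s-h^2L_-)/(s+h\bpsi)$ is positive, then (i) also holds with $a_*$ replaced by $m$ and $r_*$ replaced by $1/(1+m)$. These rates and constants are independent of $N$ and $d$, and they depend on $\cB$ only through $\sigma^2/\norm{\cB\cB^*}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The continuous-time estimate follows from Lemmas \ref{lem:lyap}(i) and \ref{lem:spec}(i). In discrete time, the assumptions give $K_+\le2\theta S$ and $h\bpsi P\le2(M-S)$, that is, $D_+\le2M-S$. Hence $4M-2D_+-K_+\ge2(1-\theta)S>0$, and so $r_*<1$. The first inequality in \eqref{eq:LMI} follows from $r\ge r_*$ and Lemma \ref{lem:spec}(ii). Put $\delta=1-r$, so that $3\delta M\le(1-\theta)S$ by \eqref{eq:MS}. Since $r(1+r^2)/2\ge1-2\delta$ and $1+r^2\ge2-2\delta$, we obtain
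\begin{align*}
X-(M-S)&\ge-3\delta M+(1-\theta)S\ge0,\\
\tfrac2r(X+M-D_+)=(3+r^2)M-2D_+-K_+&\ge-2\delta M+2(1-\theta)S\ge0 .
\end{align*}
Thus Lemma \ref{lem:lyap}(ii) applies.

(ii) We use $M\le S/\gamma$, $D_+\ge S$, $K_-\le\theta S$ and $\theta=(1-\theta)ch^2$. With $\delta=\gamma(1-\theta)/3$, this gives
\begin{align*}
Q_\ct(\gamma/3;D_+,K_-)&\le(\theta-2\gamma/9)S\le0,\\
Q_\dt(1-\delta;D_+,K_-)&\le\big(\theta-\delta(2+4\theta)/3\big)S\le(1-\theta)(ch^2-2\gamma/9)S\le0 .
\end{align*}
As $1-\delta>\sqrt{1-\gamma}$, Lemma \ref{lem:spec} shows that $a_*\le\gamma/3$ and $r_*\ge1-\delta$. Optimality follows from Theorem \ref{thm:rate}.

(iii) Since $0<m\le\theta$, we have
\[
K_--mD_+=(\theta-m)S-(h^2L_-+mh\bpsi)P\ge\big((\theta-m)s-h^2L_--mh\bpsi\big)I=0 .
\]
Hence $Q_\ct(a;D_+,K_-)\ge0$ for $0<a\le m$, and $Q_\dt(r;D_+,K_-)\ge0$ for $1/(1+m)\le r<1$. The other two inequalities in \eqref{eq:LMI} follow as in (i).
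\end{proof}

\subsection{Controller comparison and parameter choice}

For individual systems, the simulations in \cite{HJT2} show no fixed ordering of the two controllers. In the worst case, there is one.

\begin{Cor}\label{cor:order}
Fix $\cB$, $\eta$, $h$, $c$ and the class $\cC$. If the IDA-PBC controller satisfies \eqref{eq:C1}, then so does the IRHC controller, and its value of $a_*$ is at least as large. If the IDA-PBC controller satisfies \eqref{eq:C2}, then so does the IRHC controller, and its value of $r_*$ is at most as large.
\end{Cor}

\begin{proof}
Let $a\ge0$ and $0<r\le1$. Each of the operators $Q_\ct(a;D_+,K_-)$ and $Q_\dt(\pm r;D_+,K_\mp)$ has the form $M\pi(G)-\beta P$, where the real polynomial $\pi$ and the number $\beta\ge0$ do not depend on the controller. If this operator is positive definite for $M=I$, then $\pi(G)>0$. Consequently $(I-G)^{-1}\pi(G)\ge\pi(G)$, and the operator is positive definite for IRHC as well.
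\end{proof}

\begin{Cor}[Optimal cost weight]\label{cor:tuning}
Consider IRHC with isotropic actuation and $L_-=L_+=L$. Fix $\eta$ and $h$, and put $q=\sqrt{1-\eta}$. No choice of $c$ gives a worst-case rate above $\eta/(2h)$ in continuous time or above $-\ln(1-\eta)/(2h)$ in discrete time. The rates of Theorem \ref{thm:rate} reach these bounds if and only if, respectively,
\begin{gather}
\theta\eta\ge\eta^2/4+q^2\big(\eta h\bpsi/2+h^2L\big),\label{eq:T1}\\
(1-q)^2+q(1-q)h\bpsi+q^2h^2L\le\theta\eta\le(1+q)^2-q(1+q)h\bpsi-q^2h^2L .\label{eq:T2}
\end{gather}
These conditions imply \eqref{eq:C1} and \eqref{eq:C2}, respectively.
\end{Cor}

\begin{proof}
We have $\gamma=\eta$, $M=q^{-2}I$ and $S=\eta M$. The upper bounds are $a_*\le\eta/2$ and $r_*\ge q$. By the strict monotonicity in Lemma \ref{lem:spec}, equality holds if and only if $Q_\ct(\eta/2;D_+,K_-)\ge0$, respectively $Q_\dt(\pm q;D_+,K_\mp)\ge0$, and then \eqref{eq:C1}, respectively \eqref{eq:C2}, follows. These operators attain their smallest eigenvalue on $E_m$. Substituting $P=I$ and $\eta=1-q^2$ gives \eqref{eq:T1} and \eqref{eq:T2}.
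\end{proof}

As $q\to0$, the two ends of \eqref{eq:T2} are $1\mp q(2-h\bpsi)+O(q^2)$. If $h\bpsi<2$, then for every $\eta$ close to one there is thus an admissible $\theta\in(0,1)$. In the setting of Corollary \ref{cor:tuning}, IRHC therefore reaches arbitrarily large worst-case discrete rates at any fixed time step with $h\bpsi<2$. IDA-PBC cannot do so if $L>0$. On $E_m$, the sums of the two roots for $(\V_-,\bpsi)$ and $(\V_+,\bpsi)$ differ by $2h^2L$, which forces a root of modulus at least $h^2L/2$.

\subsection{Effect of the time discretization}

We now compare the spectral decay rates of a single system. By Lemma \ref{lem:lin}, they are the rates of the nonlinear closed loops in the setting of Theorem \ref{thm:rate}, with $(D,K)=(D_0,K_0)$.

\begin{theorem}\label{thm:comp}
Let $M,D,K$ be as in Lemma \ref{lem:spec} with $K>0$. Put $\alpha_\ct=a(D,K)/h$ and $\alpha_\dt=-\ln r(D,K)/h$.
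\begin{enumerate}[(i)]
\item If $\det Q_\ct$ has a real dominant zero, then $\alpha_\dt<\ln(1+h\alpha_\ct)/h<\alpha_\ct$.
\item Suppose that $h\alpha_\ct\le\gamma/2$. Then $\alpha_\dt>\alpha_\ct$ if and only if both operators $Q_\dt(\pm\exp(-\gamma/2);D,K)$ are positive definite. This holds in particular if $\det Q_\dt$ has a non-real dominant zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $a=h\alpha_\ct$, which is positive by Lemma \ref{lem:spec}(i), and let $Q_\ct(a)\xi=0$ with $\xi\ne0$. For $r=1/(1+a)$, we have
\[
Q_\dt(r)=rQ_\ct(a)-a^2r(1-r)M .
\]
Hence $Q_\dt(r)[\xi]<0$, and $\det Q_\dt$ has a real zero larger than $r$.

(ii) Since $\exp(-\gamma/2)>\sqrt{1-\gamma}$, Lemma \ref{lem:spec}(ii) shows that the positivity condition is equivalent to $h\alpha_\dt>\gamma/2$. It also shows that this inequality holds if a dominant zero is non-real. If $h\alpha_\ct=\gamma/2$, we are done. If $h\alpha_\ct<\gamma/2$, then the dominant zero of $\det Q_\ct$ is real. By (i), $h\alpha_\dt<h\alpha_\ct<\gamma/2$, so both sides of the equivalence are false.
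\end{proof}

For isotropic actuation, the hypothesis of (ii) is automatic, because the center of mass contributes two zeros with sum $\gamma$. It is also automatic for a scalar mode with $M=1$ and $D=\gamma$, where the criterion reads
\[
\alpha_\dt>\alpha_\ct\iff|2-\gamma-K|<\exp(-\gamma/2)+(1-\gamma)\exp(\gamma/2).
\]
Theorem \ref{thm:comp} thus contains the two rate comparisons of \cite[Lemma 3.7]{HJT2}. It also decides the case not treated there, in which a mode is underdamped in continuous time and overdamped in discrete time. For general coefficients, the hypothesis of (ii) cannot be dropped.

\begin{Ex}
Take IDA-PBC with $N=d=2$ and $\psi=0$, and identify $E_m$ with $\R^2$. Let $G=3\varepsilon I$ on $E_c$ and $G=\varepsilon D_1$ on $E_m$. Choose a quadratic $\V$ such that $K=2I+\varepsilon K_1$ on $E_m$, where
\[
D_1=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad K_1=\begin{pmatrix}0&2\\2&0\end{pmatrix}.
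\]
As $\varepsilon\to0$, we have on $E_m$, locally uniformly in $\zeta\in\mathbb C$,
\begin{align*}
\varepsilon^{-1}Q_\ct(i\sqrt2+\varepsilon\zeta)&\to 2\sqrt2\,i\zeta I-\sqrt2\,iD_1+K_1,\\
(i\varepsilon)^{-1}Q_\dt(i(1+\varepsilon\zeta))&\to2i\zeta I+(1+i)D_1+K_1 .
\end{align*}
The limits are singular at $\zeta=1\pm i/2$ and at $\zeta=-1+i\pm\sqrt{-1-i/2}$, respectively. By Hurwitz's theorem and complex conjugation, this describes all four zeros on $E_m$ in each case. The zeros on $E_c$ are non-real for small $\varepsilon$ and have the rate $(3\varepsilon/2+o(\varepsilon))/h$ in both cases. Hence all modes are underdamped, but
\[
h\alpha_\ct=\varepsilon+o(\varepsilon),\qquad h\alpha_\dt=\big(1-\operatorname{Re}\sqrt{-1-i/2}\,\big)\varepsilon+o(\varepsilon),
\]
where $\operatorname{Re}\sqrt{-1-i/2}\approx0.243$. So $\alpha_\dt<\alpha_\ct$ for small $\varepsilon$.
\end{Ex}

\section{Application to the Morse experiments}\label{sec:morse}

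The experiments in \cite[Section 4.2]{HJT2} use $\cB=I$, $\psi=1$, $h=0.05$, $c=100$, $\eta\in\{1/66,\,0.4,\,0.5\}$ and
\[
\V(z)=\exp(-2|z|^2)-\tfrac32\exp(-|z|^2).
\]
In particular, $\theta=1/5$.

\subsection{Convergence threshold}

We claim that $(\V,\psi)\in\cC(1,5/2,1)$. With $\chi=|z|^2$ and $g=\exp(-\chi)$, the tangential and radial eigenvalues of $\nabla^2\V(z)$ are
\[
\lambda_1=3g-4g^2\in[-1,\tfrac9{16}],\qquad \lambda_2=\lambda_1+2\chi g(8g-3)=(16\chi-4)g^2-(6\chi-3)g .
\]
Since $8g-3\le5g$, we have $\lambda_2\le\frac9{16}+10\chi g^2\le\frac9{16}+5\exp(-1)<\frac52$. For the lower bound, we distinguish three cases. If $\chi\le5/18$, then $8g\ge3$ and $\lambda_2\ge\lambda_1$. If $5/18\le\chi\le5/2$, then minimizing over $g\in\R$ gives $\lambda_2\ge-(6\chi-3)^2/(64\chi-16)\ge-1$. If $\chi\ge5/2$, then $\lambda_2\ge-(6\chi-3)g\ge-12\exp(-5/2)>-1$. This proves the claim.

Assumption \eqref{eq:H} and the second inequality in \eqref{eq:C2} hold for both controllers and all $\eta\in(0,1)$. Theorem \ref{thm:region} therefore gives global exponential convergence in continuous and discrete time, for every $N$ and every target, if
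\[
\eta>1/81\quad\text{for IRHC},\qquad \eta>1/80\quad\text{for IDA-PBC}.
\]
This covers all twelve nonlinear experiments of \cite{HJT2}.

For this potential, neither threshold can be lowered uniformly in the target. Indeed, for $\Xeq=0$ we have $\nabla^2F(0)=K_-$, which has a negative eigenvalue below the threshold. Since $\V$ is bounded, $F$ then has a global minimizer $y\neq0$. This is a second equilibrium of both closed loops.

\subsection{Centered decay rates and frequencies}

The centered variables $(Py,Pw)$ solve \eqref{eq:ct} or \eqref{eq:dt} on $E_m$, and Lemma \ref{lem:lin} applies there with the same proof. The linearization decouples along the eigenvalues $\lambda\in[-1,5/2]$ of $\nabla^2\Pot(\Xeq)$ on $E_m$. The modal polynomials are $\mu^2-b\mu+k$ and $\mu^2-(2-b-k)\mu+1-b$, where
\[
b=\eta+(1-\nu\eta)h,\qquad k=\theta\eta+(1-\nu\eta)h^2\lambda .
\]
A continuous-time mode is underdamped if $4k>b^2$, and its rate is then $b/(2h)$. A discrete-time mode is underdamped if $4k>(b+k)^2$, and its rate is then $-\ln(1-b)/(2h)$.

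For $\eta\in\{0.4,0.5\}$, these inequalities hold for all $\lambda\in[-1,5/2]$ in seven of the eight cases. The exact centered rate of the nonlinear system is then independent of $N$ and of the target. For discrete-time IDA-PBC with $\eta=0.5$, all modes are overdamped, and the rate lies between its values at $\lambda=-1$ and $\lambda=5/2$. Table \ref{tab} compares these values with the numerical estimates of \cite{HJT2}.

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
&&\multicolumn{2}{c}{$\eta=0.4$}&\multicolumn{2}{c}{$\eta=0.5$}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-6}
Time&Method&Theory&Estimate&Theory&Estimate\\
\midrule
Continuous&IRHC&$4.3$&$4.2964$&$5.25$&$5.2500$\\
&IDA-PBC&$4.5$&$4.4976$&$5.5$&$5.4903$\\
Discrete&IRHC&$5.6212$&$5.6213$&$7.4444$&$7.4444$\\
&IDA-PBC&$5.9784$&$5.9458$&$[5.44,\,6.87]$&$5.7239$\\
\bottomrule
\end{tabular}
\caption{Decay rates of the centered nonlinear dynamics (rounded) and the dynamic mode decomposition estimates from \cite[Table 2]{HJT2}.}
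\label{tab}
\end{table}

The angular frequency of an underdamped continuous-time mode satisfies $h^2\omega^2=k-b^2/4$. Therefore
\[
\omega_{\text{IRHC}}^2-\omega_{\text{IDA-PBC}}^2=\eta\Big(\frac{2\eta/h+2-\eta}{4}-\lambda\Big).
\]
For $\eta\in\{0.4,0.5\}$, the fraction is at least $4.4$, whereas $\lambda\le5/2$. The higher continuous-time frequency of IRHC observed in \cite{HJT2} at these gains thus occurs for every $N$ and every target.

\section{Conclusion}

For fully actuated systems with Lipschitz forces, bounded alignment weights and $\eta\in(0,1)$, two linear particle systems decide whether a parameter choice stabilizes the whole nonlinear class. Together with the interaction-free system, they also determine the worst-case decay rate at targets where the force is differentiable. The correction term of IRHC never shrinks the convergence region and never lowers this rate. Under the step restrictions of Theorem \ref{thm:global}, including $ch^2\le2\gamma/9$, the same rate holds as a global estimate on the whole class. For larger $ch^2$, our global rates may be smaller than the asymptotic ones, and we do not determine the best rate that is uniform over the class in that regime.

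\appendix
\section{Proof of Lemma \ref{lem:lyap}}

Let $K\le K_-$ be self-adjoint, and put $\varphi(y)=F(y)-\frac12K[y]$ and $\Lambda=K_+-K\ge0$. By Lemma \ref{lem:normal}, $\varphi$ is convex with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. For $y,\xi\in E$ and $0\le r\le1$, convexity and \eqref{eq:bounds} give
\begin{gather}
0\le\varphi(y)\le\ip{\nabla\varphi(y)}y,\qquad \varphi(ry)\le r\varphi(y),\label{eq:phi1}\\
\varphi(y+\xi)\le\varphi(y)+\ip{\nabla\varphi(y)}\xi+\tfrac12\Lambda[\xi].\label{eq:phi2}
\end{gather}
At the current position $y$, we write $W=D_+-D(y)\ge0$.

\begin{proof}[Proof of Lemma \ref{lem:lyap}(i)]
Choose $K=aD_+-a^2M$, so that $K_--K=Q_\ct(a;D_+,K_-)\ge0$. Following \cite{ADR}, we consider
\[
H=F(y)-a^2M[y]+\tfrac12M[w+2ay]=\varphi(y)+\tfrac a2(D_+-3aM)[y]+\tfrac12M[w+2ay].
\]
The three terms on the right are nonnegative, since $D_+\ge\gamma M\ge3aM$. With $p=w+ay$, equation \eqref{eq:ct} becomes
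\[
y'=p-ay,\qquad M(p+ay)'=-(D_+-2aM)p-a^2My+W(p-ay)-\nabla\varphi(y).
\]
Therefore
\begin{align*}
H'+2aH&=2a\big(\varphi(y)-\ip{\nabla\varphi(y)}y\big)-\ip{p+ay}{(D_+-3aM)p}\\
&\qquad+a\ip{(D_+-3aM)y}p+\ip{p+ay}{W(p-ay)}\\
&=2a\big(\varphi(y)-\ip{\nabla\varphi(y)}y\big)-(D(y)-3aM)[p]-a^2W[y]\le0 .
\end{align*}
As $M\ge I$, it follows that $\norm{y'+2ay}\le\sqrt{2H(0)}\exp(-a\tau)$. Variation of constants yields
\[
\norm{y(\tau)}\le\big(\norm{y(0)}+a^{-1}\sqrt{2H(0)}\big)\exp(-a\tau),
\]
and $\norm w\le\norm{y'+2ay}+2a\norm y$. Finally, $2H\le K_+[y]+M[w+2ay]$, where $\norm M\le(1-\eta)^{-1}$ and $\norm{K_+}\le(1-\eta)^{-1}+h^2L_+$. This gives the claimed constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lyap}(ii)]
Put $\delta=1-r$ and $\Gamma=M-D_+$, and choose $K=\delta M-\delta\Gamma/r$. Then $r(K_--K)=Q_\dt(r;D_+,K_-)\ge0$. Since $\Gamma+W=M-D(y)\le M-S$, the other two assumptions in \eqref{eq:LMI} give
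\begin{equation}\label{eq:Xpos}
X-\Gamma\ge X-\Gamma-W\ge0,\qquad X+\Gamma\ge0 .
\end{equation}
From $r^2(1-\delta/2)+r\delta/2=r(1+r^2)/2$, we also obtain
\begin{equation}\label{eq:Xid}
X+\tfrac\delta2\Gamma=r^2\big(1-\tfrac\delta2\big)M-\tfrac r2\Lambda .
\end{equation}
Set $y^{-1}=y^0-w^0$ and define
\[
H^l=\varphi(y^l)+\frac\delta2\big(M[y^l]-\Gamma[y^{l-1}]\big)+\frac1{2r^2}(X+\delta\Gamma)[y^l-ry^{l-1}],\qquad l\ge0 .
\]

We first show that $H^{l+1}\le r^2H^l$. Write $y=y^l$, $p=y-ry^{l-1}$ and $\tilde p=y^{l+1}/r-y$. Then $w^l=(p-\delta y)/r$ and $w^{l+1}=r\tilde p-\delta y$. Equation \eqref{eq:dt} reads $Mw^{l+1}-(\Gamma+W)w^l+Ky+\nabla\varphi(y)=0$. By the choice of $K$, this is
\begin{equation}\label{eq:grad}
r\nabla\varphi(y)=-r^2M\tilde p+\Gamma p+W(p-\delta y).
\end{equation}
By \eqref{eq:phi1} and \eqref{eq:phi2},
\[
\varphi(y^{l+1})\le r\varphi(y+\tilde p)\le r\varphi(y)+r\ip{\nabla\varphi(y)}{\tilde p}+\tfrac r2\Lambda[\tilde p].
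\]
We subtract $r^2\varphi(y)$, use $\varphi(y)\le\ip{\nabla\varphi(y)}y$ and insert \eqref{eq:grad} to obtain
\begin{align*}
\varphi(y^{l+1})-r^2\varphi(y)&\le\ip{r\nabla\varphi(y)}{\tilde p+\delta y}+\tfrac r2\Lambda[\tilde p]\\
&=-r^2M[\tilde p]+\tfrac r2\Lambda[\tilde p]+\ip{\Gamma p}{\tilde p}-\delta r^2\ip{M\tilde p}y+\delta\ip{\Gamma p}y\\
&\qquad+\ip{W(p-\delta y)}{\tilde p+\delta y}.
\end{align*}
Since $W\ge0$, we have $4\ip{W\xi}{\zeta}\le W[\xi+\zeta]$ for all $\xi,\zeta\in E$. The last term is therefore at most $\frac14W[p+\tilde p]$, in which the position $y$ no longer appears. The two other terms containing $y$ are given by
\begin{align*}
2r^2\ip{M\tilde p}y&=M[y^{l+1}]-r^2M[y]-r^2M[\tilde p],\\
2\ip{\Gamma p}y&=\Gamma[y]-r^2\Gamma[y^{l-1}]+\Gamma[p].
\end{align*}
Together with $y^{l+1}-ry=r\tilde p$, \eqref{eq:Xid} and \eqref{eq:Xpos}, this yields
\begin{align*}
H^{l+1}-r^2H^l&\le-\big(X+\tfrac\delta2\Gamma\big)[\tilde p]+\ip{\Gamma p}{\tilde p}+\tfrac\delta2\Gamma[p]+\tfrac14W[p+\tilde p]\\
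&\qquad+\tfrac12(X+\delta\Gamma)[\tilde p]-\tfrac12(X+\delta\Gamma)[p]\\
&=-\tfrac12X[\tilde p]-\tfrac12X[p]+\ip{\Gamma p}{\tilde p}+\tfrac14W[p+\tilde p]\\
&=-\tfrac14(X-\Gamma-W)[p+\tilde p]-\tfrac14(X+\Gamma)[p-\tilde p]\le0 .
\end{align*}

Next, we bound $H^l$ from below. Substituting $ry^{l-1}=y-p$ gives
\begin{align*}
2r^2\big(H^l-\varphi(y)\big)&=\delta(r^2M-\Gamma)[y]+2\delta\ip{\Gamma y}p+X[p]\\
&=\delta(r^2M-\Gamma-\delta X)[y]+\tfrac12(X+\Gamma)[p+\delta y]+\tfrac12(X-\Gamma)[p-\delta y].
\end{align*}
The last two terms are nonnegative by \eqref{eq:Xpos}. Since $\Lambda\ge0$, identity \eqref{eq:Xid} implies $(2-\delta)r^2M\ge2X+\delta\Gamma$, and hence
\[
(2-\delta)(r^2M-\Gamma-\delta X)\ge\delta^2X+2r(X-\Gamma)\ge\delta^2X .
\]
As $\varphi\ge0$ and $X\ge M-S\ge(1-\eta)I$, we conclude that
\begin{equation}\label{eq:final}
\tfrac14\delta^3(1-\eta)\norm{y^l}^2\le H^l\le r^{2l}H^0 .
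\end{equation}

It remains to estimate $H^0$. The inequality $X+\Gamma\ge0$ is equivalent to $K_+\le(1+r^2)M+2\Gamma$. Since $K_+\ge0$ and $\Gamma\le M$, it follows that $-M\le\Gamma\le M$ and $0\le K_+\le4M$. By \eqref{eq:MS}, the norms of $M$, $\Gamma$, $X$ and $\Lambda$ are thus bounded in terms of $r$ and $\eta$. Moreover, $\varphi(y^0)\le\frac12\Lambda[y^0]$ by \eqref{eq:phi2}. Hence $H^0\le C(r,\eta)(\norm{y^0}+\norm{w^0})^2$. The claim now follows from \eqref{eq:final} and $w^l=y^l-y^{l-1}$.
\end{proof}

\end{document}
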